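# One Bit per Neuron: Recovering Separated Inputs from Adam and Other Weight Updates of Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in Federated Learning (FL) reports its weights after many local steps. Surrogate attacks treat this update as an approximate gradient, a description that can fail under long training, large steps or adaptive optimizers. We give an attack that needs no such description. It reads only the initial weights and one bit per first-layer neuron: whether that neuron moved.

We consider ReLU networks of any depth whose first layer is dense, with standard Gaussian weights and Gaussian biases of variance $\sigma^2>0$. The data are $N$ unit vectors in $\mathbb R^d$ with pairwise correlations at most $\rho<1$ in absolute value, and the update is observed without noise. For Adam and a broad class of other optimizers, the bits do not depend on the training trajectory. This holds for any number of steps and almost every step-size sequence, provided each example has a nonzero error signal when first used.

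For fixed $\rho$ and $\sigma$, the bits determine every input to accuracy $\varepsilon$ at width $\tilde O(N^\kappa d/\varepsilon)$, where
$$\kappa=\frac{1+\rho}{1-\rho}\Big(1+\frac1{\sigma^2}\Big).$$
For $\rho>0$, $d\ge2N$ and small $\varepsilon$, this exponent is optimal over the class of optimizers, even for attacks that read the entire update. At a larger polynomial width, recovery takes polynomial time.

## 1. Introduction

FL trains a shared model while each client keeps its data (McMahan et al., 2017). Gradient inversion shows that a single shared gradient can expose those data (Zhu et al., 2019; Geiping et al., 2020). Clients usually take many steps before they communicate, so it matters whether local training restores any protection.

Zhu, Yao and Blaschko (2023) attack such updates with the Surrogate Model Extension (SME). They look for a model between the initial and final weights whose gradient is nearly parallel to the update. Their analysis bounds this angle for strongly convex losses with nearly two-dimensional gradients, and the evidence for reconstruction is experimental. They leave adaptive optimizers such as Adam (Kingma and Ba, 2015) as an open problem. Adam rescales each coordinate by its own history, so its update is generally neither of low rank nor a linear combination of the examples' gradients.

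We ask how much protection the choice of optimizer, step sizes and training length can provide. Our starting point is elementary. A first-layer ReLU neuron that is inactive on all the data at initialization never receives a gradient, and therefore never moves. Under mild conditions every other neuron does move. The update thus labels each initial neuron as lying inside or outside a polyhedron whose facets correspond to the training inputs. We determine how many labels are needed to learn these facets, and show how to learn them efficiently.

**Our contributions**, for separated unit-norm inputs and a Gaussian first layer with Gaussian biases, are as follows.

1. We show that the set of moved neurons is independent of the trajectory, for almost every step-size sequence and nonzero error signals (Proposition 4.1). We assume no convexity, lazy training or convergence.
2. We show that this set determines the inputs at width $\tilde O(N^\kappa d/\varepsilon)$, whether or not $N\le d$ (Theorem 4.3).
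3. For $d\ge 2N$, we prove a lower bound with the same exponent. It applies to sign-based optimizers, including one step of Adam without its stabilizing constant (Theorem 4.4).
4. We give a polynomial-time attack at polynomial width (Theorem 4.6).

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and describes the attack. Section 5 discusses their limits, and Appendix A contains the proofs.

## 2. Related Works

Multi-step updates have been attacked by simulating local training (Dimitrov et al., 2022), by a surrogate model (Zhu et al., 2023) and by a surrogate path (Ghosh and Bhattacharya, 2026). These methods are evaluated empirically.

Recovery guarantees cover other settings. For one gradient, Wang et al. (2023) use tensor decomposition and Dimitrov et al. (2024) use sparsity. Both need linearly independent inputs. For trained weights there are guarantees in kernel and random feature models (Loo et al., 2024; Iurada et al., 2025; Tansley et al., 2026), at KKT points of polynomial networks (Shen et al., 2026), and at stationary points with anchored weight decay (Tansley and Cartis, 2026). Habani et al. (2026) find that Adam resists stationarity-based attacks, and Shi et al. (2026) invert Adam updates of a backdoored model. We know of no earlier recovery guarantee for an arbitrary number of Adam steps from an honest random initialization.

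Zero patterns are a known source of leakage. Melis et al. (2019) read words from the nonzero rows of an embedding update. A dishonest server can design ReLU units whose movement reveals membership (Pichler et al., 2022). Neurons activated by a single example expose that example through the values of their gradients (Pan et al., 2022; Fowl et al., 2022; Boenisch et al., 2023). We recover continuous inputs from the zero pattern alone, at random weights.

General algorithms for learning intersections of halfspaces under a Gaussian distribution take quasi-polynomial time (Klivans et al., 2008; Vempala, 2010). We use the bias to reduce our problem to learning a Gaussian mixture. To learn it, we compress moment tensors one order at a time. This idea is due to Liu and Li (2022) and was developed further by Diakonikolas and Kane (2024). The concluding eigenvector step is standard (Hsu and Kakade, 2013). We prove the version that we use.

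## 3. Preliminaries

Section 3.1 describes the model, Section 3.2 the client and Section 3.3 the adversary.

### 3.1 Network and Data

The network is
$$f_\theta(x)=F_\phi\Big(\sum_{j=1}^m a_j\,\mathrm{ReLU}(\langle w_j,x\rangle+b_j)\Big),\qquad a_j\in\mathbb R^p .$$
Here $F_\phi$ is any further ReLU network, or the identity for a two-layer network. We use only that $F_\phi$ is affine on each of finitely many open sets that cover almost all of $\mathbb R^p$. Backpropagation uses the true derivative on these sets, and $\mathrm{ReLU}'(0)=0$. The loss $\ell$ is the squared, logistic or softmax cross-entropy loss. We call $\theta^j=(w_j,b_j,a_j)$ *neuron $j$* and call $m$ the width.

**Assumption 3.1.** The inputs $x_1,\dots,x_N\in\mathbb R^d$, $N\ge2$, are fixed unit vectors with $|\langle x_i,x_l\rangle|\le\rho<1$ for $i\ne l$. The labels are arbitrary. At initialization, $w_j\sim\mathcal N(0,I_d)$, $b_j\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and each $a_j$ has a density. All of these and $\phi$ are independent.

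From now on $w_j,b_j,a_j$ denote initial values. Rescaling all $w_j$ and $b_j$ by a common factor changes nothing below. We write
$$s=\frac{1+\rho}{1-\rho},\qquad \kappa=s\,(1+\sigma^{-2}).$$
Constants may depend on $\rho$ and $\sigma$ unless they are called absolute.

### 3.2 Local Training

The client uses a fixed sequence of $T$ batches in which every example appears. Random batches are covered by conditioning on them. If $g_t$ is the gradient of the mean loss of batch $t$ at $\theta_t$, then
$$\theta_{t+1}=\theta_t-\eta_t\,U_t(g_0,\dots,g_t),\qquad \eta_t>0,$$
for measurable maps $U_t$. A superscript $j$ selects the coordinates of neuron $j$.

**Definition 3.2.** The optimizer is *gradient-driven* if, whenever $g_0^j=\dots=g_{t-1}^j=0$, we have $U_t^j=0$ exactly when $g_t^j=0$.

The definition places no restriction on a neuron after its first nonzero gradient. It includes SGD with momentum or clipping, AdaGrad, RMSProp, signSGD and Lion. It includes Adam with any stabilizing constant $\epsilon_{\rm Adam}\ge0$, where $0/0=0$.

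The *error signal* of an example is the derivative of its loss with respect to the input of $F_\phi$. Let $\mathcal G$ be the event that each example has a nonzero error signal at its first use. For two-layer networks with logistic or cross-entropy loss, $\mathcal G$ always holds.

### 3.3 Threat Model

The adversary sees $\theta_0$ and $\theta_T$ and knows $N,\rho,\sigma$. It does not choose the weights. It need not know the optimizer, step sizes, batches, labels or $T$. It *$\varepsilon$-recovers* the data if it outputs $N$ vectors that, after reordering, lie within distance $\varepsilon$ of $x_1,\dots,x_N$. Throughout, $0<\varepsilon\le\sqrt{1-\rho}/4$.

## 4. Inverting Weight Updates through Unmoved Neurons

Define the *inactive region* and the *activity bits* by
$$\mathcal D=\{(w,b):\langle w,x_i\rangle+b\le0\text{ for all }i\},\qquad \chi_j=\mathbf 1[(w_j,b_j)\notin\mathcal D].$$
The triples $(w_j,b_j,\chi_j)$ are independent and identically distributed, and they do not involve training. Section 4.1 shows that the update reveals them. Section 4.2 finds the width at which they determine the data, and Section 4.3 gives the efficient attack.

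### 4.1 An Invariant of Local Training

**Proposition 4.1.** *Under Assumption 3.1, let the optimizer be gradient-driven and let $T$ be arbitrary.*

*(a) For every step-size sequence, a neuron with $\chi_j=0$ never moves. Almost surely on $\mathcal G$, every neuron with $\chi_j=1$ moves at some step.*

*(b) For Lebesgue-almost every $(\eta_0,\dots,\eta_{T-1})\in(0,\infty)^T$, almost surely on $\mathcal G$,*
$$\mathbf 1[\theta_T^j\ne\theta_0^j]=\chi_j\quad\text{for all }j.\tag{1}$$

*(c) Part (b) also holds when $\theta_T$ is an average, with fixed positive weights, of several clients' models trained from $\theta_0$. Here $\chi_j$ refers to the union of their data, and "almost every" refers to the joint choice of their step sizes.*

Thus $\theta_0$ becomes an exact surrogate for the whole trajectory once we retain only which neurons changed.

**Remark 4.2.** Part (b) covers any schedule after an arbitrarily small random perturbation with a density. For a prescribed schedule, part (a) shows that on $\mathcal G$, (1) can fail only if a neuron returns exactly to all its initial weights.

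Decoupled weight decay $\lambda<1/\max_t\eta_t$, as in AdamW, multiplies an untouched neuron by $\Gamma_T=\prod_{t<T}(1-\lambda\eta_t)$. An adversary who knows $\Gamma_T$ compares a client's $\theta_T^j$ with $\Gamma_T\theta_0^j$ instead. The proof of (a) and (b) applies to $\theta_t/\Gamma_t$, because $\eta\mapsto\eta/(1-\lambda\eta)$ is injective.

### 4.2 The Width Needed for Reconstruction

**Theorem 4.3.** *Under Assumption 3.1 there is a constant $C$ with the following property. If*
$$m\ \ge\ C\,\frac d\varepsilon\,N^{\kappa}\,\ln N\,\ln\frac N\varepsilon ,$$
*then an estimator, not necessarily efficient, $\varepsilon$-recovers the data from $(w_j,b_j,\chi_j)_{j\le m}$ with probability at least $0.9$.*

The proof uses neurons with bias near $-\sqrt{2s\ln N}$. Among them, a neuron close to the activation boundary of $x_i$ is usually inactive on every other input. The bit $\chi_j$ therefore jumps across that boundary. Along any direction far from the data, the probability that $\chi_j=1$ can rise only gradually.

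The next theorem shows that the exponent cannot be improved for this class of optimizers.

**Theorem 4.4.** *Fix $\rho,\gamma\in(0,1)$ and $\sigma>0$. There are $\varepsilon_0>0$ and $N_0$ such that the following holds for $N\ge N_0$, $d\ge2N$, $\varepsilon\le\varepsilon_0$ and*
$$m\ \le\ \frac{d\,N^{\kappa-\gamma}}{\varepsilon\ln(1/\varepsilon)} .$$
*Let a two-layer network with scalar output and logistic loss be trained on full batches, with any step sizes, by either*

*(i) one step of signSGD, Lion, or Adam with $\epsilon_{\rm Adam}=0$; or*

*(ii) any number of steps of signSGD or Lion, starting from positive output weights.*

*For every attack on $(\theta_0,\theta_T)$, there is a dataset satisfying Assumption 3.1 that it $\varepsilon$-recovers with probability at most $1/2$.*

On positive inputs with equal labels, these optimizers reveal nothing beyond the activity bits. The proof hides one input among $N-1$ others that are correlated with it.

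**Remark 4.5.** The bias cannot simply be omitted. If $\sigma=0$, $\rho>0$ and $d\ge2N$, the runs in Theorem 4.4 defeat every attack on some dataset at all widths $m\le2^N/10$, in the sense that it succeeds with probability below $2/3$. Appendix A.3 gives the argument.

A common component of the inputs can, however, replace the bias. Suppose a bias-free layer receives $x_i+\sigma e$, where $e$ is a known unit vector orthogonal to every $x_i$. Then $\sigma\langle w_j,e\rangle$ plays the role of $b_j$, and our recovery results apply. Images standardized to a common nonzero brightness and a common contrast have this form.

### 4.3 A Polynomial-Time Attack

**Theorem 4.6.** *Under Assumption 3.1 there are a constant $C_0$ and an absolute constant $C_*$ with the following property. Put $\Lambda=C_0N\ln(d/\varepsilon)$. If*
$$m\ \ge\ \frac d\varepsilon\,\Lambda^{C_*\kappa^{3/2}},$$
*then Algorithm 1 $\varepsilon$-recovers the data from $(w_j,b_j,\chi_j)_{j\le m}$ with probability at least $0.9$, in time polynomial in $m$ and $d$.*

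The main step is a change of measure. Put $Z(w)=\max_i\langle w,x_i\rangle$, so that a neuron is active exactly when $b>-Z(w)$. By rejection sampling, we make the density of the bias proportional to $e^{-Rb}$ on a long interval. Ignoring the ends of that interval, the weights of the active neurons then have density proportional to
$$\varphi(w)\int_{-Z(w)}^\infty e^{-Rb}\,db\ \propto\ \max_i\ \varphi(w-Rx_i),$$
where $\varphi$ is the standard Gaussian density. For large $R$, this is close to a spherical Gaussian mixture with means $Rx_i$.

Tensor powers $x_i^{\otimes K}$ of logarithmic order are nearly orthonormal, even if the inputs are linearly dependent. We access them through maps $Q_k$ with orthonormal rows, which compress order-$k$ tensors to at most $N$ coordinates.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. For a symmetric matrix $M$, let $\mathrm{Top}(M)$ have as rows orthonormal eigenvectors for its $N$ largest eigenvalues, or for all of them if there are fewer. Set
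$$R^2=200\,s^{3/2}\ln\Lambda,\qquad K=\lceil10s\ln\Lambda\rceil,\qquad n=\lceil\Lambda^{32\sqrt s}\rceil .$$

**Algorithm 1: Reconstruction from activity bits**

1. **Sample.** In the first half of the neurons, consider those with $\chi_j=1$ and $b_j\in[-2R,0]$. Keep $w_j$ with probability $e^{-R(b_j+2R)}\varphi_\sigma(2R)/\varphi_\sigma(b_j)$.
2. **Reduce dimension.** Let $\hat\Sigma$ be the average of $ww^\top$ over $\lceil d\Lambda^{23}\rceil$ kept vectors. Put $P_0=\mathrm{Top}(\hat\Sigma)$ and $Q_0=1$.
3. **Compress moments.** For each further kept vector $w$, draw $g\sim\mathcal N(0,I_d)$ and form the complex vector $\zeta=(w+\mathrm ig)/R$. Let $\hat{\mathbb E}$ denote the real part of an average over $n$ unused such vectors. For $k=1,\dots,K$, put
$$h_k(\zeta)=(Q_{k-1}\otimes P_0)\zeta^{\otimes k},\qquad \hat M_k=N\,\hat{\mathbb E}[h_kh_k^\top],\qquad Q_k=\mathrm{Top}(\hat M_k)(Q_{k-1}\otimes P_0).$$
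The transpose is taken without conjugation.
4. **Separate.** Form $\hat{\mathcal T}=N\,\hat{\mathbb E}[Q_K\zeta^{\otimes K}\otimes Q_K\zeta^{\otimes K}\otimes P_0\zeta]$. For a standard Gaussian $\xi$, compute unit eigenvectors $\hat o_i$ of $\hat{\mathcal T}(\cdot,\cdot,\xi)$. Put $\hat x_i=P_0^\top\hat{\mathcal T}(\hat o_i,\hat o_i,\cdot)$.
5. **Refine.** Take $\lceil(d/\varepsilon)\Lambda^{6\kappa}\rceil$ neurons from the second half. Let $J_i$ consist of those with $\langle w_j,\hat x_l\rangle+b_j\le-1$ for all $l\ne i$. For each $i$, output any $v$ that solves the linear program
$$(2\chi_j-1)(\langle w_j,v\rangle+b_j)\ge0\quad\text{for all }j\in J_i .$$

The maps $Q_k$ are never written out. They are evaluated by the recursion
$$Q_k\zeta^{\otimes k}=\mathrm{Top}(\hat M_k)\big(Q_{k-1}\zeta^{\otimes(k-1)}\otimes P_0\zeta\big),$$
whose intermediate vectors have at most $N^2$ entries. Every step therefore takes polynomial time.

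**Corollary 4.7.** *Under Assumption 3.1, fix any gradient-driven optimizer and any $T$. For almost every step-size sequence, the data can be $\varepsilon$-recovered from $(\theta_0,\theta_T)$ with probability at least $0.9-\Pr[\mathcal G^c]$. The width of Theorem 4.3 suffices, and at the width of Theorem 4.6 the attack takes polynomial time. The same holds for an average of client models as in Proposition 4.1(c), if the union of their data satisfies Assumption 3.1.*

This follows by using the left side of (1) in place of $\chi_j$.

## 5. Discussion and Conclusion

For separated unit-norm inputs and a wide Gaussian first layer with Gaussian biases, local training leaves a record of the data that does not depend on the trajectory. Under the conditions of Corollary 4.7, adaptive steps, longer training and averaging across clients do not remove it. In the worst case over datasets and gradient-driven optimizers, the width needed for recovery grows with exponent exactly $\kappa$ in $N$.

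**Limitations and Future Work.** The results are theoretical, and we report no experiments. The widths are large: our proof gives $C_*=500$, which we have not optimized. We do not know whether the exponent $\kappa$ is attainable in polynomial time. For a prescribed step-size sequence, including a constant one, we have not excluded exact returns of neurons. The attack recovers inputs but not labels, and it needs a dense ReLU first layer. Our lower bound for Adam concerns one step with $\epsilon_{\rm Adam}=0$, and other Adam runs may leak at smaller widths.

**Societal Impact.** The failure of gradient matching against an optimizer should not be taken as evidence of privacy. A defense must also conceal which neurons were untouched. Noise added to every coordinate, as in differentially private training, lies outside our class of optimizers.

## A. Proofs

We write $\bar\Phi(t)=\Pr[\mathcal N(0,1)>t]$, so that $\bar\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$. We use three published results, in which $C_1$ is an absolute constant.

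**(T1) Relative approximation** (Li et al., 2001; Har-Peled and Sharir, 2011). Consider a family of sets with VC dimension at most $v\ge1$, and let $0<q<1/2$. Draw at least $C_1(v/q)\ln(1/q)$ independent samples from $P$, with empirical measure $\hat P$. With probability at least $0.99$, every set $A$ in the family satisfies
$$|\hat P(A)-P(A)|\le\tfrac13\max\{P(A),q\}.$$
In particular, each set with $P(A)\ge q$ contains a sample.

**(T2) Nazarov's inequality** (Chernozhukov et al., 2017). Let $G$ be a centered Gaussian vector with at most $N$ coordinates, each of variance one. For all thresholds $t_i$ and all $a>0$,
$$\Pr[G_i\le t_i\ \forall i]-\Pr[G_i\le t_i-a\ \forall i]\le a(\sqrt{2\ln N}+2).$$

**(T3) Second moments** (Vershynin, 2010, Theorem 5.39 and Remark 5.40). Suppose that $\langle w,e\rangle$ has sub-Gaussian norm at most $L$ for every unit vector $e\in\mathbb R^d$. With probability at least $0.99$, the average of $n'\ge d$ independent copies of $ww^\top$ is within $C_1L^2\sqrt{d/n'}$ of its mean in operator norm.

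### A.1 Proof of Proposition 4.1

**Part (a).** A neuron that is inactive on a whole batch has zero gradient in all its coordinates. By induction and Definition 3.2, it keeps its initial value until a batch contains an input that activates it. If $\chi_j=0$, this never happens.

Suppose $\chi_j=1$, and condition on all initial parameters except $a_j$. Let $t$ be the first step whose batch contains an input with $z_i:=\langle w_j,x_i\rangle+b_j>0$. Let $S$ be the set of such inputs in that batch. Each of them is being used for the first time.

Before step $t$, the vector $a_j$ affects no gradient. Hence it affects none of the other parameters at time $t$. Up to an additive constant and a positive factor, the loss at step $t$ as a function of $a=a_j$ is
$$\mathcal L(a)=\sum_{i\in S}\ell\big(F(u_i+z_ia),y_i\big),$$
where $F$ and the vectors $u_i$ are fixed by the conditioning.

Near almost every $a$, each $F(u_i+z_ia)$ is affine, with Jacobian $z_iJ_i$, say. There
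$$\nabla^2\mathcal L=\sum_{i\in S}z_i^2J_i^\top H_iJ_i,$$
where $H_i\succeq0$ is the Hessian of $\ell$ in the network output.

For each of our three losses, $\nabla\ell$ lies in the range of $H_i$. For cross-entropy, this range is the space of vectors whose coordinates sum to zero. A nonzero error signal $J_i^\top\nabla\ell$ therefore implies $J_i^\top H_i\ne0$, and hence $\nabla^2\mathcal L\ne0$.

By the implicit function theorem, the points where $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\ne0$ lie in countably many hypersurfaces. Since $a_j$ has a density, $g_t^j\ne0$ almost surely on $\mathcal G$. Definition 3.2 then gives $U_t^j\ne0$.

**Part (b).** Fix $\theta_0$, a neuron $j$, a step $t$ and a vector $v$. Both $\theta_t$ and $U_t$ depend only on $\eta_0,\dots,\eta_{t-1}$. If $U_t^j\ne0$, at most one value of $\eta_t$ gives $\theta_{t+1}^j=v$.

Take the union over $t$. For almost every schedule, no step that moves neuron $j$ ends at $v$. In particular, its last such step does not. Choose $v=\theta_0^j$. Fubini's theorem and part (a) now give (1).

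**Part (c).** A neuron that is inactive for all clients is unchanged in the average. Otherwise, choose a client whose data activate it, and fix the other clients' schedules. The average equals $\theta_0^j$ only if this client ends at one specific vector $v$. The preceding argument excludes that. ∎

### A.2 Proof of Theorem 4.3

Put $r_0=\sqrt{2s\ln(8N)}$ and $\tau=\varepsilon/(8(r_0+2))$. For a unit vector $u$, define two strips:
$$S^-(u)=\{(w,b):-b\in[r_0,r_0+1/r_0],\ -\tau<\langle w,u\rangle+b\le0\},$$
$$S^+(u)=\{(w,b):-b\in[r_0,r_0+1/r_0],\ 0<\langle w,u\rangle+b\le\tau\}.$$
The probability $q_0$ of $S^-(u)$ does not depend on $u$. Since $(r_0+1/r_0)^2\le r_0^2+3$,
$$q_0\ \ge\ \frac{\tau}{r_0}\,\varphi(r_0+1/r_0)\,\varphi_\sigma(r_0+1/r_0)\ \ge\ \frac{c\,\varepsilon N^{-\kappa}}{\ln N}\tag{2}$$
for a constant $c>0$.

Say that $u$ *passes* if $S^+(u)$ contains no neuron with $\chi_j=0$, while $S^-(u)$ contains at least $mq_0/2$ such neurons.

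Each set $S^\pm(u)\cap\mathcal D$ is the intersection of a fixed set with two halfspaces. These sets therefore have VC dimension $O(d)$. By (2) and the assumed width, (T1) applies with $q=q_0/16$. We work on its event.

**Step 1: Every input passes.** The set $S^+(x_i)\cap\mathcal D$ is empty. Within $S^-(x_i)$, condition on $b=-r$ and $\langle w,x_i\rangle=z$. Then $0\le z\le r$ and $r\ge r_0$.

For $l\ne i$, put $\rho_l=\langle x_i,x_l\rangle$. The conditional probability that $x_l$ activates the neuron is
$$\bar\Phi\bigg(\frac{r-\rho_lz}{\sqrt{1-\rho_l^2}}\bigg)\le\bar\Phi(r/\sqrt s)\le\frac1{16N}.$$
For the first inequality, use $z\le r$ when $\rho_l\ge0$, and $z\ge0$ when $\rho_l<0$. Thus $\Pr[S^-(x_i)\cap\mathcal D]\ge15q_0/16$. By (T1), its empirical measure is at least $5q_0/8$, so $x_i$ passes.

**Step 2: No distant vector passes.** Suppose that $\|u-x_i\|>\varepsilon$ for every $i$. Put $c_i=\langle u,x_i\rangle$, and for $r,z\ge0$ define
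$$\psi(r,z)=\Pr[(w,b)\in\mathcal D\mid b=-r,\ \langle w,u\rangle=z].$$
An index with $c_i=-1$ imposes no constraint and can be dropped. Then
$$\psi(r,z)=\Pr\Big[G_i\le\frac{r-c_iz}{\sqrt{1-c_i^2}}\ \ \forall i\Big],$$
where $G$ is a centered Gaussian vector with unit variances whose law does not depend on $(r,z)$.

If $c_i>0$, then $c_i/\sqrt{1-c_i^2}$ is the cotangent of an angle larger than $\varepsilon$, so it is at most $1/\varepsilon$. Increasing $z$ by $\tau$ therefore lowers each threshold by at most $\tau/\varepsilon$. By (T2),
$$\psi(r,z+\tau)\ge\psi(r,z)-\tfrac18 .$$
Also, $\varphi(z+\tau)\ge\varphi(z)/2$ for $0\le z\le r_0+1$. The shift $z\mapsto z+\tau$ maps $S^-(u)$ onto $S^+(u)$, so integration gives
$$\Pr[S^+(u)\cap\mathcal D]\ \ge\ \tfrac12\big(\Pr[S^-(u)\cap\mathcal D]-q_0/8\big).$$

If $u$ passed, (T1) would force $\Pr[S^-(u)\cap\mathcal D]\ge q_0/4$. Then $S^+(u)\cap\mathcal D$ would have probability at least $q_0/16$ and would contain a neuron. This is a contradiction.

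**Step 3: Output.** The passing set contains every $x_i$ and lies in the union of the closed $\varepsilon$-balls around them. Distinct inputs are more than $4\varepsilon$ apart. Any maximal subset of passing vectors with pairwise distances above $2\varepsilon$ therefore has exactly one point in each ball. The estimator outputs such a subset. ∎

### A.3 Proof of Theorem 4.4 and Remark 4.5

**Step 1: The update reveals only the bits.** Suppose all input coordinates are positive and all labels are $+1$. The derivative of the loss with respect to the output is then always negative.

For an active neuron, every incoming gradient coordinate has sign $-\mathrm{sign}(a_j)$, and the outgoing gradient is negative. A sign step adds $\eta\,\mathrm{sign}(a_j)$ to every incoming coordinate and adds $\eta$ to $a_j$. Each method in (i) takes exactly this step. In (ii), an active neuron stays active and all these signs persist.

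In both cases, $\theta_T$ is a function of $\theta_0$ and $\chi=(\chi_j)_j$, and this function does not depend on the data.

**Step 2: A family of datasets.** Let $d'$ be the largest even integer not exceeding $d-N+1$, so that $d'\ge d/2$. Let $u$ be the unit vector that is positive and constant on the first $d'$ coordinates and zero elsewhere. Let $e_1,\dots,e_{N-1}$ be coordinate vectors outside this block.

Consider the vectors with entries $\pm1/\sqrt{d'}$ on the block and with coordinate sum zero. There are at least $2^{d'}/(d'+1)$ of them. A Hamming ball of radius $d'/4$ has at most $2^{d'}e^{-d'/8}$ points. For large $N$, a greedy choice therefore gives a set $\mathcal V$ of at least $e^{d/20}$ such vectors with pairwise Euclidean distances at least $1$.

Put $\alpha=3\varepsilon$. For $v\in\mathcal V$, take the dataset
$$x_v=\sqrt{1-\alpha^2}\,u+\alpha v,\qquad x_l=\rho u+\sqrt{1-\rho^2}\,e_l\quad(l<N).$$
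For small $\varepsilon$, these are nonnegative unit vectors. Their pairwise inner products are $\rho^2$ or $\rho\sqrt{1-\alpha^2}$, both strictly below $\rho$. Different targets $x_v$ are at least $3\varepsilon$ apart.

**Step 3: The target rarely affects a bit.** Let $\chi_j^0$ be the bit obtained when $x_v$ is replaced by $u$. For one neuron $(w,b)$, put
$$z=\langle w,u\rangle,\qquad V=|z|+|\langle w,v\rangle|,\qquad M=\max_{l<N}\langle w,e_l\rangle .$$
If $\chi_j\ne\chi_j^0$, then every $x_l$ leaves the neuron inactive, and $x_v$ and $u$ disagree on it. Hence
$$\rho z+b\le-\sqrt{1-\rho^2}\,M,\qquad |z+b|\le\alpha V.\tag{3}$$

Choose $\vartheta\in(0,1/2)$ with $(1-2\vartheta)^2\kappa\ge\kappa-\gamma/4$. For a constant $A$, let $\mathcal E$ be the event
$$V\le A\sqrt{\ln N},\qquad M\ge(1-\vartheta)\sqrt{2\ln N}.$$
The second condition fails with probability at most $\exp(-N^{\vartheta})$ for large $N$. Thus, for large $A$ and $N$, we have $\mathbb E[V\mathbf 1_{\mathcal E^c}]\le N^{-\kappa}$.

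Given $w$, condition (3) confines $b$ to an interval of length $2\alpha V$. So (3) and $\mathcal E^c$ occur together with probability at most $\alpha N^{-\kappa}/\sigma$.

On $\mathcal E$, condition (3) gives
$$z\ge\sqrt s\,M-\frac{\alpha V}{1-\rho},\qquad -b\ge z-\alpha V .$$
For small enough $\varepsilon_0$, both $z$ and $-b$ are then at least $r_1=(1-2\vartheta)\sqrt{2s\ln N}$. The probability of (3) and $\mathcal E$ is therefore at most
$$\bar\Phi(r_1)\cdot2\alpha A\sqrt{\ln N}\cdot\varphi_\sigma(r_1)\ \le\ \frac{\alpha A\sqrt{\ln N}}{\sigma}\,N^{-\kappa+\gamma/4}.$$
For large $N$, we conclude that $\Pr[\chi_j\ne\chi_j^0]\le\bar q:=\varepsilon N^{-\kappa+\gamma/2}$.

**Step 4: Fano's inequality.** Draw $v$ uniformly from $\mathcal V$. The bits $\chi_j^0$ are functions of $\theta_0$, which is independent of $v$. Hence
$$I(v;\theta_0,\chi)\le\sum_jH(\chi_j\oplus\chi_j^0)\le m\,\bar q\ln(e/\bar q)=O\big(d\,N^{-\gamma/2}\ln N\big).$$
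Since $\ln|\mathcal V|\ge d/20$, Fano's inequality shows that, for large $N$, no estimator finds $v$ with probability above $1/4$.

Finally, replace all the inputs by nearby unit vectors with strictly positive entries. The family and the width are finite, so the perturbation can be small enough that:

- Assumption 3.1 still holds;
- the targets remain more than $2\varepsilon$ from each other and from the other inputs;
- for each dataset, all $m$ bits are unchanged with probability at least $0.9$.

Now $\varepsilon$-recovery identifies $v$, and Step 1 applies. The average success probability is at most $1/4+0.1<1/2$. ∎

**The case $\sigma=0$.** Take two disjoint sets of $N$ coordinate vectors. For either set, a neuron is inactive with probability $2^{-N}$. Perturb the vectors slightly to make them strictly positive.

If $m\le2^N/10$, then with probability at least $3/4$ every neuron is active for both datasets. By Step 1, the two updates then coincide. No output $\varepsilon$-recovers both datasets, so the two success probabilities sum to at most $5/4$. One of them is below $2/3$. ∎

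### A.4 Proof of Theorem 4.6

Put $\nu=\Lambda^{-10}$ and $C_*=500$. We take $C_0$ large enough for the inequalities below. In particular, $N\le\Lambda/C_0$, $K\le\sqrt\Lambda$ and $2K+1\le21s\ln\Lambda$. We will use $1-\rho\ge1/s$, which also gives $\rho^K\le\nu$.

We begin with three lemmas. Let $f_i(w)=\varphi(w-Rx_i)$ and $\bar f=\frac1N\sum_if_i$.

**Lemma A.1.** *The kept vectors are independent with a common density $\mu\le2\bar f$. The total variation distance between $\mu$ and $\bar f$ is at most $\delta:=\Lambda^{-49\sqrt s}$. Each neuron in the first half is kept with probability at least $\Lambda^{-401\kappa^{3/2}}$.*

*Proof.* The acceptance probability in step 1 is at most one on $[-2R,0]$. Put $c_R=\varphi_\sigma(2R)e^{-2R^2}$. The density of being kept with weight vector $w$ is
$$c_R\,\varphi(w)\int_{-2R}^0\mathbf 1[b>-Z(w)]\,e^{-Rb}\,db=\frac{c_R}{R}\,e^{R^2/2}f(w),$$
where
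$$f(w)=\varphi(w)\,e^{-R^2/2}\big(e^{R\min\{Z(w),2R\}}-1\big)_+ .$$
Since $\max_if_i=\varphi\,e^{RZ-R^2/2}$, we have pointwise
$$0\le\sum_if_i-f\le\sum_{i<l}\min\{f_i,f_l\}+\sum_if_i\,\mathbf 1[\langle w,x_i\rangle>2R]+e^{-R^2/2}\varphi .$$
The integrals of the terms satisfy
$$\int\min\{f_i,f_l\}=2\bar\Phi\big(R\|x_i-x_l\|/2\big)\le e^{-R^2/(4s)},\qquad \int f_i\,\mathbf 1[\langle w,x_i\rangle>2R]=\bar\Phi(R).$$
It follows that $f/N\le\bar f$ and
$$\int f/N\ge1-Ne^{-R^2/(4s)}\ge1-\delta .$$
The density $\mu$ is the normalization of $f$, which proves the first two claims. The probability of being kept is at least
$$\frac{c_R}{R}=\frac{\Lambda^{-400\kappa\sqrt s}}{R\sigma\sqrt{2\pi}},$$
and $s\le\kappa$. ∎

**Lemma A.2.** *Let $x$ be a unit vector, and let $w\sim\mathcal N(Rx,I)$ and $g\sim\mathcal N(0,I)$ be independent. Put $\zeta=(w+\mathrm ig)/R$. Every real tensor $S$ of order $k$ with Frobenius norm at most one satisfies*
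$$\mathbb E\langle S,\zeta^{\otimes k}\rangle=\langle S,x^{\otimes k}\rangle,\qquad \mathbb E|\langle S,\zeta^{\otimes k}\rangle|^2\le e^{2k^2/R^2}.$$

*Proof.* We may symmetrize $S$. Write $\zeta=x+Y/R$, where $Y$ has independent circular complex Gaussian entries with $\mathbb E|Y_a|^2=2$. Then
$$\langle S,\zeta^{\otimes k}\rangle=\sum_{j=0}^k\binom kjR^{-j}\langle S_j,Y^{\otimes j}\rangle,$$
where $S_j$ is the contraction of $S$ with $k-j$ copies of $x$. Each $S_j$ is symmetric and has norm at most one.

The law of $Y$ is invariant under multiplication by a complex phase. Hence the summands are orthogonal, and those with $j\ge1$ have mean zero. Wick's formula gives $\mathbb E|\langle S_j,Y^{\otimes j}\rangle|^2=2^jj!\,\|S_j\|_F^2$. The second moment is therefore at most $\sum_j(2k^2/R^2)^j/j!$. ∎

**Lemma A.3.** *Let $\hat M$ be symmetric with $\|\hat M-\sum_{i=1}^Nv_iv_i^\top\|\le\nu$, and let $P=\mathrm{Top}(\hat M)$. Then $\|Pv_i\|^2\ge\|v_i\|^2-2\nu$ for every $i$.*

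*Proof.* Let $e$ be a unit vector in the kernel of $P$, if there is one. By Weyl's inequality, $e^\top\hat Me\le\lambda_{N+1}(\hat M)\le\nu$. Thus $\langle e,v_i\rangle^2\le2\nu$. ∎

We now follow the five steps of the algorithm.

**Step 1: Sampling.** The algorithm needs at most $d\Lambda^{33\sqrt s}$ kept vectors. By Lemma A.1 and a Chernoff bound, it obtains them with probability at least $0.99$.

Steps 3 and 4 use $(K+1)n$ of these vectors. We couple them with independent samples from $\bar f$. The coupling fails with probability at most $(K+1)n\delta\le0.01$. We analyze those steps using the samples from $\bar f$.

**Step 2: Dimension reduction.** The mixture satisfies
$$\mathbb E_{\bar f}\,ww^\top=I+\frac{R^2}N\sum_ix_ix_i^\top .$$
For a unit vector $e$, Cauchy–Schwarz and Lemma A.1 give
$$\int|\mu-\bar f|\,\langle w,e\rangle^2\le\sqrt{2\delta}\,\sqrt{3\,\mathbb E_{\bar f}\langle w,e\rangle^4}=O(R^2\sqrt\delta).$$
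Because $\mu\le2\bar f$, its one-dimensional marginals have sub-Gaussian norm $O(R)$. By (T3), with probability at least $0.99$,
$$\Big\|\frac N{R^2}(\hat\Sigma-I)-\sum_ix_ix_i^\top\Big\|=O\big(N\sqrt\delta+N\Lambda^{-23/2}\big)\le\nu .$$
Lemma A.3 gives $\|P_0x_i\|^2\ge1-2\nu$.

**Step 3: Moment compression.** Condition on all earlier samples. Each entry averaged in $\hat M_k$ or $\hat{\mathcal T}$ has the form $N\langle S,\zeta^{\otimes k'}\rangle$, with $\|S\|_F=1$ and $k'\le2K+1$. This is because all the compression maps have orthonormal rows.

There are at most $N^4$ entries, and $e^{2k'^2/R^2}\le\Lambda^{5\sqrt s}$. By Lemma A.2, each estimate has mean squared Frobenius error at most
$$N^6\Lambda^{5\sqrt s}/n\le\nu^2/\Lambda .$$
By Markov's inequality, with probability at least $1-(K+1)/\Lambda\ge0.99$, all the estimates are within $\nu$ of their conditional means.

The mean of $\hat M_k$ is $\sum_ih_k(x_i)h_k(x_i)^\top$. At each order, $P_0$ loses at most $2\nu$ of squared norm, and by Lemma A.3 so does $\mathrm{Top}(\hat M_k)$. By induction, the vectors $q_i=Q_Kx_i^{\otimes K}$ satisfy
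$$\|q_i\|^2\ge1-4K\nu .$$
The part of $x_i^{\otimes K}$ discarded by $Q_K$ thus has squared norm at most $4K\nu$. Consequently, for $i\ne l$,
$$|\langle q_i,q_l\rangle|\le\rho^K+4K\nu\le5K\nu .$$
The Gram matrix of the $q_i$ is within $5NK\nu$ of the identity in operator norm. In particular, $Q_K$ has exactly $N$ rows. The polar decomposition gives an orthonormal basis $o_1,\dots,o_N$ with $\|q_i-o_i\|\le5NK\nu$.

**Step 4: Separation.** The mean of $\hat{\mathcal T}$ is $\sum_iq_i\otimes q_i\otimes P_0x_i$. Put $\mathcal T_0=\sum_io_i\otimes o_i\otimes P_0x_i$. Then
$$\|\hat{\mathcal T}-\mathcal T_0\|_F\le11N^2K\nu\le\Lambda^{-7}.$$
The matrix $\mathcal T_0(\cdot,\cdot,\xi)$ has eigenvectors $o_i$ and eigenvalues $\langle\xi,P_0x_i\rangle$. For $i\neq l$,
$$\|P_0(x_i-x_l)\|\ge\sqrt{2/s}-2\sqrt{2\nu}\ge s^{-1/2}.$$
With probability at least $0.99$, these eigenvalues are therefore $\Lambda^{-3}$-separated and $\|\xi\|\le\Lambda$. The matrix perturbation is then at most $\Lambda^{-6}$. By the Davis–Kahan theorem, after reordering, $\hat o_i$ is within $O(\Lambda^{-3})$ of $\pm o_i$.

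The vector $\mathcal T_0(\hat o_i,\hat o_i,\cdot)=\sum_l\langle\hat o_i,o_l\rangle^2P_0x_l$ is a convex combination with weight $1-O(\Lambda^{-6})$ on $P_0x_i$. Hence
$$\|\hat x_i-x_i\|\le O(\Lambda^{-6})+\Lambda^{-7}+\sqrt{2\nu}\le\Lambda^{-2}.$$

**Step 5: Refinement.** The neurons used here are independent of the $\hat x_l$. Each $\langle w_j,\hat x_l-x_l\rangle$ is Gaussian with variance at most $\Lambda^{-4}$. Since $\ln(d/\varepsilon)\le\Lambda$, a union bound shows that all of them lie in $[-1,1]$ with probability at least $0.99$.

On this event, no $x_l$ with $l\ne i$ activates a neuron in $J_i$. So $x_i$ is feasible for the $i$-th linear program. Moreover, $J_i$ contains every sampled neuron in
$$\Omega_i=\{(w,b):\langle w,x_l\rangle+b\le-2\text{ for all }l\ne i\}.$$
The feasible set is convex. It therefore suffices to exclude every point $x_i+\varepsilon e$ with $\|e\|=1$.

Let $A_{i,e}$ be the subset of $\Omega_i$ on which $\langle w,x_i\rangle+b$ and $\langle w,x_i+\varepsilon e\rangle+b$ have strictly opposite signs. One sampled neuron in $A_{i,e}$ makes $x_i+\varepsilon e$ infeasible.

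Put $r_2=2\sqrt{s\ln\Lambda}$, and condition on $z=\langle w,x_i\rangle\in[r_2,r_2+1]$. For $l\ne i$,
$$\Pr[\langle w,x_l\rangle>z-3\mid z]\le\bar\Phi\Big(\frac z{\sqrt s}-\frac3{\sqrt{1-\rho^2}}\Big)\le\frac1{4N}.$$
We also have $\Pr[|\langle w,e\rangle|\ge1/10\mid z]\ge1/2$. Indeed, the conditional law of $\langle w,e\rangle$ is Gaussian, and either its variance is at least $1/2$ or its mean has absolute value at least $1/\sqrt2$.

With conditional probability at least $1/4$, we thus have both $|\langle w,e\rangle|\ge1/10$ and $\langle w,x_l\rangle\le z-3$ for all $l\neq i$. For such $w$, an interval of biases of length $\varepsilon/10$ adjacent to $-z$ gives points of $A_{i,e}$. Therefore
$$\Pr[A_{i,e}]\ \ge\ \frac{\varepsilon}{40}\,\varphi(r_2+1)\,\varphi_\sigma(r_2+2)\ \ge\ \varepsilon\Lambda^{-3\kappa}.$$

The family of all $A_{i,e}$ has VC dimension $O(d+\ln N)$. By (T1), with probability at least $0.99$, the $\lceil(d/\varepsilon)\Lambda^{6\kappa}\rceil$ sampled neurons meet every one of these sets. Every feasible point of the $i$-th program is then within $\varepsilon$ of $x_i$.

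The failure probabilities sum to less than $0.1$. ∎
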